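\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amssymb, amsthm, amsmath}
\usepackage[authoryear]{natbib}
\usepackage{times}

\newcommand{\calD}{\mathcal{D}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\dist}{\mathrm{dist}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}

\title{A direct proof of validity for local spatial conformal prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A prediction interval at a fixed spatial location is hard to calibrate without a model, because observations at fixed sites need not be exchangeable. Mao, Martin and Reich showed that conformal prediction based on the $m$ nearest sites nevertheless has limiting coverage $1-\alpha+O(m^{-1})$ under infill asymptotics. Their proof uses a limit theorem for the localized process, the continuous mapping theorem, and the portmanteau lemma. We give a shorter, self-contained proof that invokes none of these. It consists of a symmetry count and one inequality, which bounds the indicator of a rank event from below by a Lipschitz function of the latent variables. The same argument needs no moments, lets the configuration of the neighbors change with the sample size, and bounds the effect of ties.
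\end{abstract}

\section{Introduction}\label{s:intro}

A spatial prediction is of limited use without an honest statement of its uncertainty. Kriging supplies one, but its calibration rests on a Gaussian process model that may be wrong. {\em Conformal prediction} \citep[e.g.,][]{vovk2005,lei2018} replaces the model by the assumption that the data are exchangeable, which typically fails when the sites are fixed. \citet{mao2024} observed that it holds approximately near the target, where the spatial signal is almost constant and only the noise varies. Their {\em local spatial conformal prediction} (LSCP) method uses just the $m$ nearest observations. Their main result, Theorem~2 of that paper, says that its coverage probability tends to $1-\alpha+O(m^{-1})$ as the sites fill the domain.

The original proof carries convergence in distribution through each stage of the computation. It passes from the latent signal and noise to the data by the continuous mapping theorem, which gives a local exchangeability proposition. A second use of that theorem leads to the non-conformity scores. Finally, it checks that each ordering of the scores has a null boundary and applies the portmanteau lemma. The closest general result is due to \citet{canay2017}, who treat randomization tests with a symmetric weak limit by means of the almost sure representation theorem; see also \citet[][Sec.~9.1]{ritzwoller2024} and, for nearest neighbors, \citet{canay2018}. That approach takes the weak limit as a hypothesis, so it would still have to be established here. Coverage can also be controlled by total variation or Kullback--Leibler bounds \citep[e.g.,][]{barber2023,bugni2026,sen2026}, but the present assumptions do not make those quantities small; see Appendix~A.3.

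Our approach is to skip the intermediate stages and regard the event that the target has rank $k$, with no ties, as an open set of {\em latent} variables. The distance to the complement of that set is Lipschitz, however irregular the continuous maps leading to the scores may be. A single inequality therefore freezes the signal at the target, after which the assumption on the noise applies as it stands. Only a lower bound is needed, since the rank probabilities sum to one, and so no boundaries have to be examined. The only limit tools are the definitions of convergence in probability and in distribution, and monotone convergence.

The ingredients are classical, and our contribution is the shorter route through them. The frozen model is the limit identified by \citet{mao2024}, and the symmetry count is the usual one in conformal prediction. The truncated distance function and the Lipschitz comparison are borrowed from the textbook proofs of the portmanteau and Slutsky lemmas \citep[][Lemma~2.2 and Theorem~2.7]{vaart1998}.

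Section~\ref{s:back} recalls the model and the algorithm. Section~\ref{s:valid} states the validity theorem and explains why it contains the original one, and Section~\ref{s:discuss} concludes. The complete proof is in Appendix~A.1. Appendices~A.2 and A.3 concern the hypotheses only and are not used in the proof.

\section{Background}\label{s:back}

\subsection{Spatial model}

Let $Y(s)$ be a real response and $X(s)$ a possibly empty vector of covariates at a site $s$ in a domain $\calD\subset\RR^2$. Following \citet{mao2024}, suppose that
\[
\bigl(X(s),Y(s)\bigr)=\psi\bigl(L(s),E(s)\bigr),\quad s\in\calD,
\]
where the signal $L$ and the noise $E$ are $\RR^d$-valued processes and $\psi$ is deterministic. The familiar example is $Y=L+E$, with $L$ a Gaussian process and $E$ a nugget.

Fix a target $s^\star\in\calD$ and an integer $m\geq1$, and put $N=m+1$. Among $n$ distinct, non-random sites different from $s^\star$, let $s_{n,1},\ldots,s_{n,m}$ be those nearest to $s^\star$, and set $s_{n,N}=s^\star$. Write $Z_i=(s_{n,i},X(s_{n,i}),Y(s_{n,i}))$ and $Z^m=(Z_1,\ldots,Z_m)$. Under {\em infill asymptotics}, $s_{n,i}\to s^\star$ for each $i$ as $n\to\infty$.

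\subsection{LSCP algorithm}

A {\em non-conformity measure} $\Delta(B,z)$ is a real-valued function of a data point $z=(s,x,y)$ and a collection $B$ of $m$ other points, symmetric in the members of $B$. Any $N$ points determine scores and a rank,
\[
\delta_i=\Delta\bigl((z_j)_{j\neq i},z_i\bigr),\quad i=1,\ldots,N,
\qquad
R=\sum_{i=1}^N 1\{\delta_i\geq\delta_N\}.
\]
To assess a candidate response $y$, LSCP appends $(s^\star,X(s^\star),y)$ to $Z^m$ and computes the plausibility $R/N$. The prediction set $\Gamma^\alpha_{s^\star}(Z^m;X(s^\star))$ collects the candidates with plausibility above $\alpha$. Thus, if $R_n$ denotes the rank computed from $Z_1,\ldots,Z_N$, then
\begin{equation}\label{eq:cover}
\Gamma^\alpha_{s^\star}(Z^m;X(s^\star))\ni Y(s^\star)\iff R_n>N\alpha.
\end{equation}

\section{Theoretical validity of LSCP}\label{s:valid}

\subsection{Setup and statement}

Separate the latent variables into a spatial part and a noise part,
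\[
V_n=\bigl(s_{n,i},L(s_{n,i})\bigr)_{i=1}^N
\quad\text{and}\quad
\xi_n=\bigl(E(s_{n,i})\bigr)_{i=1}^N,
\]
and let $V$ consist of $N$ identical entries $(s^\star,L(s^\star))$. We impose three conditions.
\begin{itemize}
\item[C1.] The functions $\psi$ and $\Delta$ are continuous, and $L$ and $E$ are independent.
\item[C2.] $V_n\to V$ in probability.
\item[C3.] $\xi_n$ converges in distribution to a vector $\xi=(\xi^{(1)},\ldots,\xi^{(N)})$ with exchangeable, e.g., iid, entries. That is, $\E\,g(\xi_n)\to\E\,g(\xi)$ for each bounded continuous $g$.
\end{itemize}
Take $\xi$ independent of $V$. The {\em frozen data} are the $N$ points $(s^\star,\psi(L(s^\star),\xi^{(i)}))$. Let $\gamma$ be the probability that two of their scores are equal.

\begin{thm}\label{thm:valid}
Under C1--C3,
\begin{equation}\label{eq:rank}
\liminf_{n\to\infty}\prob(R_n=k)\geq\frac{1-\gamma}{N},\quad k=1,\ldots,N.
\end{equation}
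If $\gamma=0$, then, for every $\alpha\in(0,1)$,
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\prob\bigl\{\Gamma^\alpha_{s^\star}(Z^m;X(s^\star))\ni Y(s^\star)\bigr\}
=1-\frac{\lfloor(m+1)\alpha\rfloor}{m+1},
\end{equation}
and this limit lies between $1-\alpha$ and $1-\alpha+(m+1)^{-1}$.
\end{thm}

Informally, nothing distinguishes the target from its neighbors in the frozen data, so it is equally likely to occupy each position in a strict ordering. A strict ordering survives small changes in the latent variables, so no position can lose probability in the limit. Without ties, this leaves no probability for any position to gain.

\subsection{Relation to the original theorem}\label{s:relation}

\citet{mao2024} assume C1 and two conditions on the localized processes. As $r\to0$, they require that $\E\|L(s^\star+ru)-L(s^\star)\|^2\to0$ for each $u$ in the unit disk, and that $u\mapsto E(s^\star+ru)$ converge in distribution to an iid process. Their proof places the neighbors at $s_{n,i}=s^\star+r_nu_i$, with $r_n\to0$ and the offsets $u_i$ held fixed. The first condition then gives C2, since mean-square convergence implies convergence in probability. The second, evaluated at $u_1,\ldots,u_m,0$, is C3. Their remaining hypothesis is that the limiting distribution, which is that of the frozen data, is continuous. Their proof uses this in the sense that the limiting scores have no ties, i.e., $\gamma=0$. Hence \eqref{eq:limit} gives their Theorem~2.

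We have read two points in their statement as their proof does, and neither reading can simply be dropped. A density for the limiting data does not suffice if the scores can tie, although it rules out ties for the Kriging score (Appendix~A.2). Likewise, convergence for each fixed set of offsets does not suffice if the actual offsets move (Appendix~A.3).

Theorem~\ref{thm:valid} itself allows moving offsets. For {\em every} infill design, C2 holds if $L$ is continuous in probability at $s^\star$. Similarly, C3 holds for every infill design if $E$ has independent values whose laws are weakly continuous at $s^\star$, as white noise does.

\section{Discussion}\label{s:discuss}

Working with the latent variables reduces the validity of LSCP to one inequality and a count. It also shows how little is needed: the signal need not have moments, the limiting noise need only be exchangeable, and independence is used only between the noise and the single value $L(s^\star)$.

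The argument also quantifies the cost of ties. Let $c$ be the right-hand side of \eqref{eq:limit}. Summing \eqref{eq:rank} over $k>N\alpha$, and then over $k\leq N\alpha$, shows that every limit point of the coverage probability lies between $(1-\gamma)c$ and $(1-\gamma)c+\gamma$.

As in the original theorem, $m$ is fixed and no rate in $n$ is asserted. A rate could be sought from inequality \eqref{eq:key} below, but would require quantitative versions of C2 and C3 and a bound on the probability of near ties.

\section*{Appendix}

\subsection*{A.1: Proof of Theorem~\ref{thm:valid}}

A point $w=(v,e)$ of $\calW=(\calD\times\RR^d)^N\times(\RR^d)^N$, with $v=(s_i,\ell_i)_{i=1}^N$, determines data $z_i=(s_i,\psi(\ell_i,e_i))$. By C1, their scores are continuous in $w$ for the Euclidean metric. The actual data correspond to $(V_n,\xi_n)$ and the frozen data to $(V,\xi)$. Fix $k$, and let $G_j\subset\calW$ be the set on which the scores are distinct and $\delta_j$ is the $k$th largest. It is open, since strict inequalities between continuous functions persist in a neighborhood.

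First, the count. The events $\{(V,\xi)\in G_j\}$, $j=1,\ldots,N$, partition an event of probability $1-\gamma$. Swapping $\xi^{(j)}$ and $\xi^{(N)}$ preserves the law of $(V,\xi)$. Because the entries of $V$ are identical, it swaps $\delta_j$ and $\delta_N$ and leaves the other scores unchanged. The $N$ events are therefore equally likely, and
\begin{equation}\label{eq:count}
\prob\{(V,\xi)\in G_N\}=(1-\gamma)/N.
\end{equation}

Next, the inequality. For $t>0$, put
\[
f_t(w)=\min\{1,\;t\cdot\dist(w,\calW\setminus G_N)\}.
\]
This function is $t$-Lipschitz with values in $[0,1]$. Since $G_N$ is open, it increases to the indicator of $G_N$ as $t\to\infty$. The rank equals $k$ on $G_N$, so
\begin{equation}\label{eq:key}
\prob(R_n=k)\;\geq\;\E f_t(V_n,\xi_n)\;\geq\;\E f_t(V,\xi_n)-\E\min\{1,\,t\|V_n-V\|\}.
\end{equation}
Let $n\to\infty$ with $t$ fixed. The last expectation is at most $t\varepsilon+\prob(\|V_n-V\|>\varepsilon)$ for every $\varepsilon>0$, so it vanishes by C2. By independence, $\E f_t(V,\xi_n)=\E\,g(\xi_n)$, where $g(e)=\E f_t(V,e)$ is bounded and $t$-Lipschitz. By C3, this tends to $\E\,g(\xi)=\E f_t(V,\xi)$. Thus
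\[
\liminf_{n\to\infty}\prob(R_n=k)\geq\E f_t(V,\xi).
\]
Letting $t\to\infty$, monotone convergence and \eqref{eq:count} give \eqref{eq:rank}.

If $\gamma=0$, the $N$ numbers $\prob(R_n=k)$ sum to one and each has lower limit at least $1/N$, so each tends to $1/N$. Exactly $N-\lfloor N\alpha\rfloor$ values of $k$ exceed $N\alpha$, and \eqref{eq:limit} follows from \eqref{eq:cover}. \qed

\subsection*{A.2: Ties among the scores}

Let $L\equiv0$ and let $Y=E$ be standard Gaussian white noise, so that the frozen responses have a smooth joint density. Suppose that $N\alpha\geq1$. The measure $\Delta\equiv0$ gives $R_n=N$ and coverage one. The measure $\Delta(B,(s,y))=-\|s-s^\star\|$ gives $R_n=1$ and coverage zero. Both are continuous and have $\gamma=1$. So the continuity hypothesis has to apply to the scores, and not only to the data.

For the standardized Kriging residual recommended by \citet{mao2024}, a density for the data is enough. Fix regression coefficients $\beta$, a continuous working covariance function, and a positive nugget. The inverse $Q=(q_{ij})$ of the working covariance matrix is then continuous in the $N$ sites, even where they coincide. The scores are
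\[
\delta_i=q_{ii}^{-1/2}\,|(Q\rho)_i|,\quad\text{where }\rho=(y_j-x_j^\top\beta)_{j=1}^N.
\]
For the frozen data, $Q$ is a fixed invertible matrix. A tie makes $\rho$ orthogonal to one of the vectors $q_{ii}^{-1/2}Q_i\pm q_{jj}^{-1/2}Q_j$, $i\neq j$, where $Q_i$ is the $i$th row of $Q$. These vectors are non-zero, so $\gamma=0$ whenever the frozen responses have a joint density given the covariates.

\subsection*{A.3: Convergence of the noise}

The noise must converge along the sites actually used. Take $\calD=[0,1]^2$ with $s^\star$ at its center. Let the $n$th design consist of the first $n$ terms of a dense sequence in $\calD\setminus\{s^\star\}$ that has at most one term on each ray from $s^\star$. Let $L\equiv0$, let $Y=E$ be standard Gaussian white noise reset to zero on that sequence, and use the score $|y|$. For any fixed offsets, the points $s^\star+ru_i$ avoid the sequence once $r$ is small. So the finite-dimensional distributions of the localized noise converge to those of Gaussian white noise, whose scores have no ties. Yet every observed neighbor has score zero. Hence $R_n=1$ almost surely, and the coverage is zero when $N\alpha\geq1$.

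On the other hand, convergence in total variation is not needed. Keep $L\equiv0$, $Y=E$ and the score $|y|$, but now obtain $E(s)$, for $s\neq s^\star$, by rounding Gaussian white noise to the nearest multiple of $\|s-s^\star\|$. Then C1--C3 hold with $\gamma=0$. For each $n$, the neighbors' scores lie in a fixed countable set that the target's score almost surely avoids. An exchangeable law gives this pattern probability at most $1/N$. The law of the scores thus stays at total variation distance at least $1-1/N$ from every exchangeable law, and still \eqref{eq:limit} holds.

\begin{thebibliography}{}

\bibitem[Barber et~al., 2023]{barber2023}
Barber, R.~F., Cand{\`e}s, E.~J., Ramdas, A., and Tibshirani, R.~J. (2023).
\newblock Conformal prediction beyond exchangeability.
\newblock {\em The Annals of Statistics}, 51(2):816--845.

\bibitem[Bugni et~al., 2026]{bugni2026}
Bugni, F.~A., Canay, I.~A., and Kim, D. (2026).
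\newblock Approximating an ideal experiment with induced order statistics.
\newblock {\em arXiv preprint arXiv:2603.07255}.

\bibitem[Canay and Kamat, 2018]{canay2018}
Canay, I.~A. and Kamat, V. (2018).
\newblock Approximate permutation tests and induced order statistics in the regression discontinuity design.
\newblock {\em The Review of Economic Studies}, 85(3):1577--1608.

\bibitem[Canay et~al., 2017]{canay2017}
Canay, I.~A., Romano, J.~P., and Shaikh, A.~M. (2017).
\newblock Randomization tests under an approximate symmetry assumption.
\newblock {\em Econometrica}, 85(3):1013--1030.

\bibitem[Lei et~al., 2018]{lei2018}
Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R.~J., and Wasserman, L. (2018).
\newblock Distribution-free predictive inference for regression.
\newblock {\em Journal of the American Statistical Association}, 113(523):1094--1111.

\bibitem[Mao et~al., 2024]{mao2024}
Mao, H., Martin, R., and Reich, B.~J. (2024).
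\newblock Valid model-free spatial prediction.
\newblock {\em Journal of the American Statistical Association}, 119(546):904--914.
\newblock Theorem numbers refer to the revised version of arXiv:2006.15640.

\bibitem[Ritzwoller et~al., 2024]{ritzwoller2024}
Ritzwoller, D.~M., Romano, J.~P., and Shaikh, A.~M. (2024).
\newblock Randomization inference: Theory and applications.
\newblock {\em arXiv preprint arXiv:2406.09521}.

\bibitem[Sen and Saha, 2026]{sen2026}
Sen, A.~B. and Saha, A. (2026).
\newblock Conformal prediction for spatially dependent data via sequential whitening.
\newblock {\em arXiv preprint arXiv:2610.10168}.

\bibitem[van~der Vaart, 1998]{vaart1998}
van~der Vaart, A.~W. (1998).
\newblock {\em Asymptotic Statistics}.
\newblock Cambridge University Press, Cambridge.

\bibitem[Vovk et~al., 2005]{vovk2005}
Vovk, V., Gammerman, A., and Shafer, G. (2005).
\newblock {\em Algorithmic Learning in a Random World}.
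\newblock Springer, New York.

\end{thebibliography}

\end{document}
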